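\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,top=3.5cm,bottom=3.5cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Neff}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}

\title{How invariant is the top eigenspace? Sharp bounds for smooth radial kernels under change of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belkin showed that the span of the top eigenfunctions of a smooth radial kernel is nearly independent of the measure, as long as the error is evaluated on the data that produced the span. We determine how much of this invariance survives on the rest of the domain.

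For every measure on a bounded domain in $\R^d$, the top $k$ eigenfunctions approximate the unit ball of the kernel space uniformly on the domain, with error at most $C\exp(-ck/\log^{d-1}(e/\lambda_k))$. On the line this rate is measure independent. In higher dimension the eigenvalue cannot be removed, and the bound is optimal. For the Gaussian kernel we find the exact asymptotic trade-off between $k$, $\lambda_k$ and the error. The lower bound uses data on a transcendental hypersurface.

As a consequence, the rank at which the truncated eigendecomposition of every $n\times n$ Gaussian kernel matrix is accurate to $\eps$ in each entry equals
\[
(1+o(1))\min\left\{n,\ \frac{\log^d(n/\eps)-\log^d n}{d!\,(\log\log(1/\eps))^d}\right\}
\]
as $\eps\to0$, uniformly in $n$.
\end{abstract}

\section{Introduction}

Kernel PCA and spectral embeddings compute the top eigenvectors of a kernel matrix and then use their Nystr\"om extensions as features at new points. These features are useful only if their span is not too closely tied to the training data.

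For smooth radial kernels Belkin~\cite{belkin} proved a family of bounds that hold for all measures at once. The eigenvalues decay like $\exp(-ck^{1/d})$, and a top eigenfunction for a measure $\mu$ is close to its expansion in the top $k$ eigenfunctions for any other measure $\nu$ \cite[Theorem~4]{belkin}. The proof of the second statement controls the error in $L^2_\nu$, that is, on the training data. A user of the features needs it in $L^2_\mu$, on the test data. In this paper we find how far the statement can be strengthened in that direction.

Let $\lambda_i,e_i$ be the eigenvalues and eigenfunctions for $\nu$, and let $\Omega\subset\R^d$ be the domain. The worst error over all test measures is exactly the uniform remainder of the Mercer series (Lemma~\ref{lem:spill}),
\[
\E_k(\nu)=\max_{x,y\in\Omega}\Big|K(x,y)-\sum_{i\le k}\lambda_ie_i(x)e_i(y)\Big|.
\]
Our results are these.\\
\indent{\bf 1.} For every smooth radial kernel and every $\nu$,
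\[
\E_k(\nu)\le C\exp\left(-\frac{c\,k}{\log^{d-1}(e/\lambda_k)}\right).
\]
So a single eigenvalue certifies accuracy on the whole domain, including regions with no data. For $d=1$ the measure disappears from the bound.\\
\indent{\bf 2.} For inverse multiquadrics this bound is optimal up to the constants. For the Gaussian kernel we obtain the optimal bound together with its leading constant, which depends on neither the bandwidth nor the domain.\\
\indent{\bf 3.} For $d\ge2$ there is no measure-independent rate at all. The Mercer series of either kernel can converge arbitrarily slowly for a measure of full support on a cube.\\
\indent{\bf 4.} The same trade-off gives the rank needed to approximate a kernel matrix entrywise by its truncated eigendecomposition. At a small fixed accuracy the worst-case rank for both kernels is $\Theta(\log^{d-1}n)$. Eigenvalue decay gives only $O(\log^dn)$, or $O((\log n/\log\log n)^d)$ for the Gaussian.

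The earlier uniform bounds that we know of restrict the measure. Takhanov~\cite{takhanov} bounds the Mercer remainder for Lebesgue measure on a Lipschitz domain, and Dommel and Pichler~\cite{dommel} estimate Gaussian eigenfunctions for regular design measures. Modell~\cite{modell} studies the entrywise error for iid samples from a fixed distribution, under hypotheses on the population eigenfunctions, and asks for lower bounds. For arbitrary data, Janz, Akhavan and Tsybakov~\cite{janz} determine the largest possible effective dimension up to constants, and Altschuler and Parrilo~\cite{ap} show that the approximate rank drops on algebraic varieties. It is also known that Gaussian interpolation from points of an algebraic hypersurface need not converge off it (see Karvonen and Oates~\cite{ko}). Our inequality measures the cost of any such failure: if the error is large at even one point, then the spectrum must decay as it does on a hypersurface.

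Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds, with one construction deferred to Appendix~\ref{app}. Section~\ref{sec:entry} treats kernel matrices, and Section~\ref{sec:concl} concludes.

\section{Kernels, eigenspaces and their extension off the data}\label{sec:prelim}

Let $\Omega\subset\R^d$ be compact with non-empty interior. Let $K(x,y)=\varphi(\|x-y\|^2)$ be positive definite on $\R^d$, with $\varphi\in C^\infty[0,\infty)$ and $\varphi(0)=1$. Following~\cite{belkin}, we call $K$ {\it smooth} if, for some $M$, we have $|\varphi^{(l)}(r)|\le l!M^l$ for all $r>0$ and all large $l$. This is assumed throughout. The main examples are
\[
e^{-\|x-y\|^2/2}\quad\text{(Gaussian)},\qquad (1+\|x-y\|^2)^{-a},\ a>0\quad\text{(inverse multiquadric)}.
\]
Other bandwidths are obtained by rescaling $\Omega$. We write $\H$ for the reproducing kernel Hilbert space (RKHS) of $K$, and $K_x=K(x,\cdot)$. Measures are probability measures on $\Omega$, and $\|\cdot\|_\nu$ is the norm of $L^2_\nu$. The constants $c,C>0$ depend only on $K$ and $\Omega$ and may change from line to line. Also $\N=\{0,1,\dots\}$.

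\smallskip\noindent{\bf The top eigenspace.}
Define $\Sigma_\nu:\H\to\H$ by $\langle\Sigma_\nu f,g\rangle_\H=\int fg\,d\nu$. Its non-zero eigenvalues $1\ge\lambda_1\ge\lambda_2\ge\dots$ are those of the integral operator of $K$ on $L^2_\nu$. If $e_i$ are the Nystr\"om extensions of the $L^2_\nu$-orthonormal eigenfunctions, then $\sqrt{\lambda_i}e_i$ are orthonormal eigenvectors of $\Sigma_\nu$. When $\lambda_k>0$, let $P_k$ be the orthogonal projection of $\H$ onto $\mathrm{span}\{e_1,\dots,e_k\}$. Ties between eigenvalues may be broken arbitrarily. Then $P_kf=\sum_{i\le k}\langle f,e_i\rangle_{L^2_\nu}e_i$, which is the approximant used in~\cite{belkin}.

The Mercer remainder is $R_k(x,y)=\langle(I-P_k)K_x,K_y\rangle_\H$. It is a positive semidefinite kernel, so
\begin{equation}\label{eq:rem}
\E_k(\nu)=\max_{x\in\Omega}R_k(x,x),\qquad R_k(x,x)=\max_{\|f\|_\H\le1}|(f-P_kf)(x)|^2 .
\end{equation}

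\begin{lemma}\label{lem:spill}
Let $\mu$ range over all measures, and $(\lambda_\mu,e_\mu)$ over its eigenpairs with $\lambda_\mu>0$ and $\|e_\mu\|_\mu=1$. With $P_k$ formed from $\nu$,
\[
\sup\ \lambda_\mu\|e_\mu-P_ke_\mu\|_\mu=\sup\ \lambda_\mu^2\|e_\mu-P_ke_\mu\|_\H^2=\E_k(\nu).
\]
\end{lemma}
\begin{proof}
We have $\lambda_\mu(e_\mu-P_ke_\mu)=\int R_k(x,\cdot)e_\mu(x)\,d\mu$. Since $\int|e_\mu|\,d\mu\le1$ and $\|R_k(x,\cdot)\|_\H^2=R_k(x,x)$, both suprema are at most $\E_k(\nu)$. For $\mu=\delta_x$ we have $\lambda_\mu=1$ and $e_\mu=K_x$, and both expressions equal $R_k(x,x)$.
\end{proof}

\noindent{\bf Effective dimension and posterior variance.}
For $0<\lambda\le1$ put
\[
\Neff_\nu(\lambda)=\sum_i\frac{\lambda_i}{\lambda_i+\lambda},\qquad
v_\lambda(x)=\max\big\{f(x)^2:\ \|f\|_\H^2+\lambda^{-1}\|f\|_\nu^2\le1\big\}.
\]
Equivalently, $v_\lambda(x)=\lambda\langle(\Sigma_\nu+\lambda)^{-1}K_x,K_x\rangle_\H$, so $\lambda/2\le v_\lambda(x)\le1$. For the empirical measure of $n$ points, this is the Gaussian process posterior variance with noise variance $n\lambda$. If $P_kf=0$, then $\|f\|_\nu^2\le\lambda_k\|f\|_\H^2$. Hence
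\begin{equation}\label{eq:Rv}
R_k(x,x)\le2v_{\lambda_k}(x).
\end{equation}

\noindent{\bf The Hardy space.}
Let $\HH$ be the space of real power series $g=\sum_{\alpha\in\N^d}g_\alpha w^\alpha$ with $\|g\|_\HH^2=\sum g_\alpha^2<\infty$. By Parseval's identity, $\|g\|_\HH$ is at most the supremum of $|g|$ on the complex unit polydisc. Multiplication by a coordinate is an isometry of $\HH$, and this is our reason for passing to it.

\begin{lemma}\label{lem:hardy}
There are $\rho>1$ and $A\ge1$ with the following property. For every $x\in\Omega$ there are a continuous map $\psi:\Omega\to[-\rho^{-1/2},\rho^{-1/2}]^d$ with $\psi(x)=0$ and a linear map $U:\H\to\HH$ with $\|U\|^2\le A$, such that $(Uf)\circ\psi=f$ on $\Omega$. For the Gaussian kernel one may take any $\rho>1$, with $A=e^{C\rho}$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the spectral measure of $K$. The function $\varphi(\|u\|^2)$ is analytic near $u=0$, so $\int\omega_i^{2j}d\sigma\le C^{2j}(2j)!$. Therefore $A=\int e^{2r\|\omega\|_1}d\sigma$ is finite for some $r>0$. Each $f\in\H$ has the form $f(y)=\int e^{\mathrm{i}\omega\cdot y}g(\omega)\,d\sigma$ with $\|g\|_{L^2_\sigma}=\|f\|_\H$. So $f$ is holomorphic on the product of the strips $|\mathrm{Im}\,y_i|<r$, where
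\[
|f(y)|^2\le\|f\|_\H^2\int e^{-2\omega\cdot\mathrm{Im}\,y}\,d\sigma\le A\|f\|_\H^2 .
\]
The map $\psi_i(y)=\tanh(\pi(y_i-x_i)/(4r))$ takes this product biholomorphically onto the polydisc. Put $Uf=f\circ\psi^{-1}$ and $\rho^{-1/2}=\tanh(\pi\diam\Omega/(4r))$.

For the Gaussian, $f$ is entire and the integral above equals $e^{2\|\mathrm{Im}\,y\|^2}$. In that case use $\psi(y)=(y-x)/(\sqrt\rho\,\diam\Omega)$.
\end{proof}

\section{Effective dimension and approximation by the top eigenfunctions}\label{sec:upper}

All our upper bounds come from one inequality. Its left side involves the spectrum of a problem in $d$ variables, while its right side is a sum over monomials in $d-1$ variables. For $d=1$ that sum has a single term.

\begin{lemma}\label{lem:det}
Let $\rho,A$ be as in Lemma~\ref{lem:hardy}. For all $\nu$, all $x\in\Omega$ and all $0<\lambda\le1$,
\begin{equation}\label{eq:det}
\sum_i\log\frac{\lambda+\rho\lambda_i}{\lambda+\lambda_i}\ \le\ \sum_{\beta\in\N^{d-1}}\min\left\{\log\frac{A\rho}{v_\lambda(x)},\ \log\Big(1+\frac{A\rho^{1-|\beta|}}{\lambda}\Big)\right\}.
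\end{equation}
\end{lemma}
\begin{proof}
Take $\psi$ and $U$ for the point $x$. Let $B$ be the positive operator on $\HH$ with $\langle Bg,g\rangle=\|g\circ\psi\|_\nu^2$, and let $s_1\ge s_2\ge\dots$ be its eigenvalues. Its trace is at most $\sum_\alpha\rho^{-|\alpha|}<\infty$. Since $\Sigma_\nu=U^*BU$, we have $\lambda_i\le As_i$.

Put $Q_t(g)=\|g\|_\HH^2+t\|g\circ\psi\|_\nu^2$. Let $\Delta_N(t)$ be the Gram determinant, in the form $Q_t$, of the monomials of degree at most $N$. Then $\Delta_N(t)\to\Delta(t)=\prod_i(1+ts_i)$ as $N\to\infty$. Fix $t=A/\lambda$. The function $u\mapsto(1+\rho u)/(1+u)$ is increasing, so the left side of~\eqref{eq:det} is at most $\log(\Delta(\rho t)/\Delta(t))$.

Let $f$ attain $v=v_\lambda(x)$ and put $g_*=Uf/f(x)$. Then $g_*(0)=1$ and $Q_t(g_*)\le A/v$. Write $w^\beta$ for monomials in $w_2,\dots,w_d$. Since $\psi_i^2\le1/\rho$ on $\Omega$,
\begin{equation}\label{eq:three}
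Q_{\rho t}(w_1g)\le Q_t(g)\ \ (g\in\HH),\qquad Q_{\rho t}(w^\beta g_*)\le\frac{A\rho}{v},\qquad Q_{\rho t}(w^\beta)\le1+t\rho^{1-|\beta|}.
\end{equation}
Let $I$ be the set of $\beta$ with $A\rho/v<1+t\rho^{1-|\beta|}$. It is finite because $A\rho/v>1$.

For large $N$, change the monomial basis by replacing each $w^\beta$, $\beta\in I$, with the Taylor polynomial of $w^\beta g_*$ of degree $N$. This only adds terms of higher degree to $w^\beta$. The change of basis is thus unitriangular and preserves the Gram determinant. Now apply Fischer's inequality: the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Take the monomials divisible by $w_1$ as one block, and each remaining basis vector as a block of its own.

By the first inequality in~\eqref{eq:three}, the large block has $Q_{\rho t}$-determinant at most $\Delta_{N-1}(t)$. The finitely many Taylor polynomials converge in $\HH$, and $Q_{\rho t}$ is continuous. Letting $N\to\infty$ gives
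\[
\Delta(\rho t)\le\Delta(t)\prod_{\beta\in I}\frac{A\rho}{v}\prod_{\beta\notin I}\big(1+t\rho^{1-|\beta|}\big).\qedhere
\]
\end{proof}

\begin{theorem}[Uniform approximation from the spectrum]\label{th:main}
For every smooth radial kernel, every measure $\nu$, every $0<\lambda\le1$ and every $k$ with $\lambda_k>0$,
\[
\max_{x\in\Omega}v_\lambda(x)\le C\exp\left(-\frac{c\,\Neff_\nu(\lambda)}{\log^{d-1}(e/\lambda)}\right),\qquad
\E_k(\nu)\le C\exp\left(-\frac{c\,k}{\log^{d-1}(e/\lambda_k)}\right).
\]
\end{theorem}
\begin{proof}
By concavity, $\log(1+(\rho-1)u)\ge u\log\rho$ for $0\le u\le1$. So the left side of~\eqref{eq:det} is at least $\Neff_\nu(\lambda)\log\rho$.

Let $m=\lceil\log_\rho(A\rho/\lambda)\rceil\le C\log(e/\lambda)$. On the right side there are at most $m^{d-1}$ terms with $|\beta|<m$, each at most $\log(A\rho/v_\lambda(x))$. There are at most $(m+j+1)^{d-1}$ terms with $|\beta|=m+j$, each at most $\rho^{-j}$, and their sum over $j\ge0$ is at most $Cm^{d-1}$. Thus
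\[
\Neff_\nu(\lambda)\le C\log^{d-1}(e/\lambda)\,\log(e/v_\lambda(x)),
\]
which is the first claim. The second follows from~\eqref{eq:Rv} and $\Neff_\nu(\lambda_k)\ge k/2$.
\end{proof}

\begin{remark}
Since $v_\lambda\ge\lambda/2$, the theorem contains the bound $\Neff_\nu(\lambda)\le C\log^d(e/\lambda)$, and with it the eigenvalue decay of~\cite{belkin}. It also plays the role of the sampling inequalities of~\cite{wendland,rieger}, with $\Neff_\nu(\lambda)/\log^{d-1}(e/\lambda)$ in place of the reciprocal fill distance. For example, kernel ridge regression on $n$ points, with ridge $\lambda$, target $f\in\H$ and noise variance $s^2$, has mean squared error at most $v_\lambda(x)(\|f\|_\H^2+s^2/(n\lambda))$ at $x$. So the training spectrum bounds its risk under every covariate shift within $\Omega$.
\end{remark}

\begin{remark}
Theorem~\ref{th:main} can be viewed as a finite-scale analogue of an inequality of Alexander and Taylor~\cite{at}, which limits how small a polynomial can be on a set of given capacity in $\mathbb{C}^d$. Here the measure may be finite, so that its support has capacity zero. The proof of Lemma~\ref{lem:det} imitates, with determinants in place of dimensions, the classical computation of a Hilbert function by a hyperplane section.
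\end{remark}

\noindent{\bf The extremal problem.}
For $0<\lambda\le\eps<1/e$, let $k^*(\eps,\lambda)$ be the largest $k$ for which some measure has $\lambda_k\ge\lambda$ and yet $\E_k(\nu)>\eps$ (or $0$ if there is none). Put
\[
\ell=\log(1/\eps),\qquad L=\log(1/\lambda),\qquad \Psi(\ell,L)=L^d-(L-\ell)^d .
\]
On $0\le\ell\le L$ the function $\Psi$ is homogeneous and non-decreasing in each variable, and $\ell L^{d-1}\le\Psi(\ell,L)\le d\ell L^{d-1}$.

\begin{theorem}[The exact trade-off]\label{th:sharp}
For every smooth radial kernel, $k^*(\eps,\lambda)\le C\ell L^{d-1}$. Moreover, as $\eps\to0$, uniformly in $\lambda\le\eps$:\\
(1) for an inverse multiquadric, $k^*(\eps,\lambda)\ge c\,\ell L^{d-1}$;\\
(2) for the Gaussian kernel,
\[
k^*(\eps,\lambda)=(1+o(1))\,\frac{L^d-(L-\ell)^d}{d!\,\log^d\ell}.
\]
\end{theorem}
\begin{proof}[Proof of the upper bounds]
The first claim restates Theorem~\ref{th:main}. For the Gaussian take $\rho=\ell/\log\ell$, and put
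\[
\theta=\log\rho,\qquad\ell'=\ell+\log(2A\rho),\qquad L'=L+\log(2A\rho).
\]
Then $\theta\sim\log\ell$, $\ell'\sim\ell$ and $L'+d\theta\sim L$, uniformly in $L\ge\ell$.

Suppose $\lambda_k\ge\lambda$ and $R_k(x,x)>\eps$. Apply~\eqref{eq:det} with $\lambda_k$ in place of $\lambda$. Using~\eqref{eq:Rv} and $\log(1+e^u)\le u_++\min\{1,e^u\}$, we get
\[
k\log\frac{1+\rho}2\le\sum_\beta\min\{\ell',(L'-|\beta|\theta)_+\}+\sum_\beta\min\{1,e^{L'-|\beta|\theta}\}.
\]
The first sum equals
\[
\int_{L'-\ell'}^{L'}\#\{\beta:|\beta|\theta<s\}\,ds\ \le\ \int_{L'-\ell'}^{L'}\frac{(s/\theta+d)^{d-1}}{(d-1)!}\,ds=\frac{\Psi(\ell',L'+d\theta)}{d!\,\theta^{d-1}}.
\]
The second is $O((L/\theta)^{d-1})$, which is smaller than this bound by a factor of order $\ell$. By monotonicity and homogeneity, $\Psi(\ell',L'+d\theta)\le(1+o(1))\Psi(\ell,L)$. It remains to divide by $\log((1+\rho)/2)\sim\log\ell$.
\end{proof}

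\section{The (limited) invariance of the top eigenspace}\label{sec:lower}

For the lower bounds we need large sets that have well-conditioned kernel matrices and still miss some function entirely. After a translation, $\Omega\supset[-b,b]^d$ for some $0<b\le1/e$. Fix the test point $z=(-b,0,\dots,0)$. For a finite set $X$, let $\gamma(X)$ be the smallest eigenvalue of $G_X=(K(x,x'))_{x,x'\in X}$.

\begin{lemma}\label{lem:sets}
Let $1\le D\le m$ be integers. For each row of the table there are a set $X\subset[-b,b]^d$ of at most $m^d$ points and a function $f$ with $\|f\|_\H=1$ that vanishes on $X$, such that
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{cl|ccc}
&\text{kernel}&|X|\ge&\gamma(X)\ge&f(z)^2\ge\\\hline
(a)&\text{inverse multiquadric}&\Psi(D,m)/d!&C^{-m}&C^{-D}\\
(b)&\text{Gaussian}&\Psi(D,m)/d!&(Cm)^{-m}&(CD)^{-D}\\
(c)&\text{Gaussian}&D(m-D)^{d-1}/(d-1)!&(CD)^{-m}&(CD)^{-D}
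\end{array}
\]
In each case $X$ contains points $(\xi_j,0,\dots,0)$ with $|\xi_j-bj/D|\le b/(4D)$, $0\le j<D$.
\end{lemma}

We prove (a) and (b) here, and (c) in Appendix~\ref{app}. Write $\|p\|_1$ for the sum of the absolute values of the coefficients of a polynomial $p$. We use two sets of standard estimates.

\smallskip\noindent{\bf Lagrange polynomials.}
Nodes $\xi_j$ as in the lemma satisfy $|\xi_i-\xi_j|\ge b|i-j|/(2D)$. Their univariate Lagrange polynomials $l_j$ therefore obey
\begin{equation}\label{eq:lag1}
\|l_j\|_1\le\frac{(4D/b)^{D-1}}{j!\,(D-1-j)!}\le C^D .
\end{equation}
On the lattice $\{\alpha\in\N^q:|\alpha|\le N\}$, with $q\le d$ and $N\le m$, the Lagrange polynomial of degree $N$ at $\alpha$ is
\begin{equation}\label{eq:lag2}
\binom{N-\sum_iu_i}{N-|\alpha|}\prod_i\binom{u_i}{\alpha_i}.
\end{equation}
Substitute $u_i=r_ix_i$ with $0<r_i\le m/b$. Each of the $N$ linear factors then has norm at most $Cm$, and the denominator is at least $N!/(q+1)^N$. So this polynomial has $\|\cdot\|_1\le(Cm)^N/N!\le e^{Cm}$ in the variables $x_i$.

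\smallskip\noindent{\bf Norms of weighted polynomials.}
Expanding $e^{2s\,x\cdot y}$ shows that in the RKHS of $e^{-s\|x-y\|^2}$,
\begin{equation}\label{eq:fock}
\Big\|e^{-s\|x\|^2}\sum_\alpha p_\alpha x^\alpha\Big\|^2=\sum_\alpha p_\alpha^2\,\frac{\alpha!}{(2s)^{|\alpha|}} .
\end{equation}
The inverse multiquadric is the mixture $\Gamma(a)^{-1}\int_0^\infty t^{a-1}e^{-t}e^{-t\|x-y\|^2}dt$. For $s\le t\le2s$ the kernel $e^{-t\|x-y\|^2}-2^{-d/2}e^{-s\|x-y\|^2}$ has a non-negative Fourier transform. (This is the nesting of widths in~\cite[Theorem~7]{belkin}.) Hence $K-C^{-s}e^{-s\|x-y\|^2}$ is positive semidefinite for $s\ge1/2$, and so the squared $\H$-norm is at most $C^s$ times~\eqref{eq:fock}. For $\deg p\le m$ we obtain
\begin{equation}\label{eq:norms}
\|pe^{-m\|x\|^2}\|_\H^2\le C^m\|p\|_1^2\quad\text{in case (a)},\qquad
\|pe^{-\|x\|^2/2}\|_\H^2\le m!\,\|p\|_1^2\quad\text{in case (b)}.
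\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sets}(a),(b)]
Put
\[
X=\Big\{\Big(\frac{b\alpha_1}{D},\frac{b\alpha_2}{m},\dots,\frac{b\alpha_d}{m}\Big):\ |\alpha|<m,\ \alpha_1<D\Big\},\qquad W(x)=\prod_{j=0}^{D-1}\Big(x_1-\frac{bj}{D}\Big).
\]
Then $|X|\ge\sum_{j<D}(m-j)^{d-1}/(d-1)!\ge\Psi(D,m)/d!$. The polynomial $W$ vanishes on $X$, and $\|W\|_1\le2^D$, $|W(z)|\ge b^D$. Let $f$ be the normalization of $We^{-D\|x\|^2}$ in case (a), and of $We^{-\|x\|^2/2}$ in case (b). The bounds on $f(z)$ follow from~\eqref{eq:norms} with $D$ in place of $m$.

By~\eqref{eq:lag2} and~\eqref{eq:norms}, every unit vector $y\in\R^X$ is the restriction of some $g\in\H$ with $\|g\|_\H^2\le C^m$ in case (a), or $\|g\|_\H^2\le(Cm)^m$ in case (b). Since $1=\langle g,\sum_xy_xK_x\rangle_\H^2\le\|g\|_\H^2\,y^TG_Xy$, the bounds on $\gamma(X)$ follow.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:sharp}]
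For an inverse multiquadric use row (a) with $D=\lfloor c_0\ell\rfloor$ and $m=\lfloor c_0L\rfloor$. If $c_0$ is a small constant and $\ell$ is large, then
\begin{equation}\label{eq:imq}
|X|\ge c\,\ell L^{d-1},\qquad\gamma(X)\ge e^{-L/4},\qquad f(z)^2\ge e^{-\ell/4}.
\end{equation}
For the Gaussian fix a small $\eta>0$, and take
\[
D=\lfloor(1-\eta)\ell/\log\ell\rfloor,\qquad m=\lfloor(1-\eta)L/\log\ell\rfloor .
\]
Use row (b) if $L\le\ell/\eta$, and row (c) otherwise. Let $\ell$ be large in terms of $\eta$. Then $CD\le\ell$. In the first case also $Cm\le\ell$. In the second case $D\le2\eta m$, so $|X|\ge(1-2\eta)^{d-1}\Psi(D,m)/d!$. In both cases
\begin{equation}\label{eq:gauss}
|X|\ge(1-C\eta)\frac{\Psi(\ell,L)}{d!\,\log^d\ell},\qquad\gamma(X)\ge e^{-(1-\eta)L},\qquad f(z)^2\ge e^{-(1-\eta)\ell}.
\end{equation}

For either kernel let $\nu$ be uniform on $X$, and let $k=|X|\le L^d$. Then $\lambda_k=\gamma(X)/k\ge\lambda$ for large $\ell$. The range of $P_k$ is spanned by the $K_x$, $x\in X$, so $P_kf=0$. By~\eqref{eq:rem}, $\E_k(\nu)\ge f(z)^2>\eps$. Thus $k^*\ge|X|$, and we let $\eta\to0$.
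\end{proof}

\begin{remark}
On a fixed algebraic hypersurface the Gaussian eigenvalues are at most $C\exp(-ck^{1/(d-1)}\log k)$. This follows by truncating the Taylor series and counting polynomials on the hypersurface, as in~\cite{ap}. At fixed $\eps$ such data give only $k=O((L/\log L)^{d-1})$, whereas $k^*$ has order $L^{d-1}$. Row (c) closes this gap by using the zero set of an entire function.
\end{remark}

In these examples the measure changes with $k$ and does not charge $z$. Neither feature is needed for the failure of a uniform rate.

\begin{theorem}[Arbitrarily slow convergence]\label{th:slow}
Let $\Omega$ be a cube in $\R^d$, $d\ge2$, and let $K$ be Gaussian or an inverse multiquadric. For every sequence $\eps_k\to0$ there is a measure $\nu$ with support $\Omega$ such that $\E_k(\nu)\ge\eps_k$ for all large $k$.
\end{theorem}
\begin{proof}
Center the cube at $0$ and let $\nu_0$ be uniform on $\Omega\cap\{x_1=0\}$. All $\lambda_k(\nu_0)$ are positive, since $K$ is strictly positive definite and the support is infinite. Let $z_1,z_2,\dots$ be distinct points, dense in $\Omega$ and off this hyperplane. Let $f_j$ be the normalization of $x_1e^{-\|x\|^2/2}\prod_{i<j}\|x-z_i\|^2\in\H$, and put $s_j=f_j(z_j)^2>0$.

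Choose $k_1<k_2<\dots$ so that $\eps_k\le s_j/4$ for $k\ge k_j$. Then choose weights $p_j>0$ with $\sum_jp_j\le1/2$ and $\sum_{i\ge j}p_i\le s_j\lambda_{k_{j+1}}(\nu_0)/8$ for every $j$. Set $\nu=(1-\sum p_j)\nu_0+\sum p_j\delta_{z_j}$. For $k_j\le k\le k_{j+1}$,
\[
\|P_kf_j\|_\H^2\le\frac{\|f_j\|_\nu^2}{\lambda_k(\nu)}\le\frac{\sum_{i\ge j}p_i}{\lambda_{k_{j+1}}(\nu_0)/2}\le\frac{s_j}4 .
\]
So $|(f_j-P_kf_j)(z_j)|^2\ge s_j/4\ge\eps_k$, and~\eqref{eq:rem} applies.
\end{proof}

\section{Entrywise approximation of kernel matrices}\label{sec:entry}

We now turn to the error at the data points themselves. Let $r(n,\eps)$ be the smallest $k$ such that, for all $x_1,\dots,x_n\in\Omega$, the matrix $G=(K(x_i,x_j))$ differs from its rank-$k$ truncated eigendecomposition by at most $\eps$ in each entry.

\begin{theorem}[Entrywise rank]\label{th:entry}
Let $\ell=\log(1/\eps)>1$ and $L=\log(n/\eps)$. For every smooth radial kernel, $r(n,\eps)\le\min\{n,C\ell L^{d-1}\}$. Moreover, as $\eps\to0$, uniformly in $n\ge1$:\\
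(1) for an inverse multiquadric, $r(n,\eps)\ge\min\{n,c\,\ell L^{d-1}\}$;\\
(2) for the Gaussian kernel,
\[
r(n,\eps)=(1+o(1))\min\left\{n,\ \frac{\log^d(n/\eps)-\log^dn}{d!\,(\log\log(1/\eps))^d}\right\}.
\]
\end{theorem}

For the lower bound we add the test point $z$ to the data. The next lemma shows that a single copy of it does not move the top eigenspace enough to be represented well.

\begin{lemma}\label{lem:outlier}
Let the data consist of one copy of $z$ and at least $q$ copies of each point of a set $X$, with $|X|=k$ and $\gamma(X)>0$. Let $f$ vanish on $X$, with $\|f\|_\H=1$. Suppose some $y\in\R^X$ satisfies
\begin{equation}\label{eq:extrap}
\|y\|^2\le q/8,\qquad\Big\|K_z-\sum_{x\in X}y_xK_x\Big\|_\H^2\le q\gamma(X)/8 .
\end{equation}
Then $R_k(z,z)\ge f(z)^2/4$ for the empirical measure $\nu$.
\end{lemma}
\begin{proof}
Let $S=n\Sigma_\nu$ have eigenvalues $s_1\ge s_2\ge\dots$ and orthonormal eigenvectors $u_i\in\H$. Then $s_k\ge q\gamma(X)$. For $g$ in the range of $P_k$, the quantity $\langle Sg,g\rangle$ is at least $q\sum_{x\in X}g(x)^2$ and at least $q\gamma(X)\|g\|_\H^2$. By~\eqref{eq:extrap},
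\[
|g(z)|\le\Big|\sum_xy_xg(x)\Big|+\Big\|K_z-\sum_xy_xK_x\Big\|_\H\|g\|_\H\le\frac2{\sqrt8}\,\langle Sg,g\rangle^{1/2}.
\]
Taking $g=\sum_{i\le k}u_i(z)u_i/s_i$ shows that $\tau=\sum_{i\le k}u_i(z)^2/s_i\le1/2$.

Since $f$ vanishes on $X$, we have $Sf=f(z)K_z$, and so $\langle f,u_i\rangle_\H=f(z)u_i(z)/s_i$. Hence $(f-P_kf)(z)=(1-\tau)f(z)$, and~\eqref{eq:rem} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:entry}]
If the rank-$k$ error matrix has an entry larger than $\eps$ in absolute value, then its spectral norm $n\lambda_{k+1}$ exceeds $\eps$. Its entries are $R_k(x_i,x_j)$, so also $\E_k(\nu)>\eps$. Thus $r(n,\eps)\le\min\{n,1+k^*(\eps,\eps/n)\}$, and Theorem~\ref{th:sharp} gives the upper bounds.

For the lower bounds let $\eta>0$ be small and fixed for the Gaussian, and let $\eta=1$ for an inverse multiquadric. Let $\ell$ be large in terms of $\eta$.

{\it Case 1: $\log n\le\eta\ell$.} Take $X$ from~\eqref{eq:imq} or~\eqref{eq:gauss}, with $L$ replaced by $\ell$. Keep $k=\min\{n,|X|\}$ of its points, and form $n$ data points by repeating each at least $n/(2k)$ times. The $k$-th eigenvalue of $G$ is at least $n\gamma(X)/(2k)>n\eps$. So every matrix of rank below $k$ differs from $G$ by more than $\eps$ in some entry, and $r(n,\eps)\ge k$. This suffices because $\Psi(\ell,L)\le(1+\eta)^d\Psi(\ell,\ell)$.

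{\it Case 2: $\log n>\eta\ell$.} Take $X$ and $f$ from~\eqref{eq:imq} or~\eqref{eq:gauss}. Use one copy of $z$ and spread the other $n-1$ points over $X$ as evenly as possible. Since $|X|\le L^d$ and $L\le(1+1/\eta)\log n$, each point of $X$ gets at least $q=n^{1-o(1)}$ copies. We check~\eqref{eq:extrap}.

For an inverse multiquadric, $q\gamma(X)\ge n^{1/2-o(1)}\ge8$, so $y=0$ works. For the Gaussian, give the point $(\xi_j,0,\dots,0)$ the weight $l_j(-b)$, and all other points the weight $0$. By~\eqref{eq:lag1}, $\|y\|^2\le C^D=e^{o(\ell)}\le q/8$. For $\|g\|_\H\le1$, the spectral representation gives $|\partial_1^Dg|^2\le(2D-1)!!\le2^DD!$. The remainder formula for polynomial interpolation then yields
\[
\Big\|K_z-\sum_xy_xK_x\Big\|_\H^2\le\frac{(2b)^{2D}\,2^DD!}{(D!)^2}\le\Big(\frac{2e}{D}\Big)^D=e^{-(1-\eta)\ell+o(\ell)}.
\]
On the other hand, $q\gamma(X)\ge n^{\eta-o(1)}e^{-(1-\eta)\ell}$ and $n>e^{\eta\ell}$. So~\eqref{eq:extrap} holds.

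Lemma~\ref{lem:outlier} now gives $R_k(z,z)\ge f(z)^2/4>\eps$ for $k=|X|$, and hence for all smaller $k$. Therefore $r(n,\eps)>|X|$. For the Gaussian we finally let $\eta\to0$.
\end{proof}

\begin{remark}
The data points can be made distinct by a small perturbation. Case~1 uses only a strict inequality for an eigenvalue. In Case~2 the min-max principle and~\eqref{eq:extrap} give $s_{k+1}\le q\gamma(X)/8<s_k$, so the truncation depends continuously on the points.
\end{remark}

\noindent{\bf Algorithmic implications.}
Interpolation on a fixed grid approximates every kernel matrix entrywise to accuracy $\eps$ with rank $O(\log^d(1/\eps))$, regardless of $n$ (this follows from~\cite[Theorem~1]{belkin}). The truncated eigendecomposition is optimal in the spectral and Frobenius norms. By Theorem~\ref{th:entry}, it has the same entrywise guarantee as the grid when $d=1$, and when $n$ is polynomial in $1/\eps$. For $d\ge2$ and fixed small $\eps$, it can need an unboundedly larger rank.

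\section{Conclusions}\label{sec:concl}

On the line, the top eigenspace of a smooth radial kernel is invariant to the measure in the strong sense: it approximates the kernel space everywhere, at a rate that does not depend on the data. In dimension $d\ge2$, data near a hypersurface can use up about $\log^{d-1}(1/\lambda_k)$ eigenfunctions for each digit of accuracy gained elsewhere, and no data can do worse.

Our lower bounds concern the two standard families of kernels and worst-case measures. The dimension, bandwidth and domain are fixed throughout. The $o(1)$ terms in our Gaussian bounds decay slowly, so the formulas should not be read as numerical predictions. Bounds that are uniform in the bandwidth and the dimension remain open.

\appendix
\section{Proof of Lemma~\ref{lem:sets}(c)}\label{app}

We bend the $D$ hyperplanes $\{W=0\}$ very slightly by adding a lacunary series. The heuristic motivation is that the complex zero set of an entire function can be transient for Brownian motion, which an algebraic curve cannot be. The curve $e^x+e^y=1$ is an example, by the theorem of Lyons and McKean~\cite{lm}. The proof itself uses only division by a dominant monomial, as in Weierstrass division, and convexity.

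\smallskip\noindent{\bf The hypersurface.}
For $j\ge1$ let $a_j=64^jD$, and let $i(j)\in\{1,\dots,d\}$ be congruent to $j$ modulo $d$. Define
\[
F(x)=\sum_\beta F_\beta x^\beta=D^{-D/2}W(x)+\sum_{j\ge1}a_j^{-a_j/2}\,x_{i(j)}^{a_j}.
\]
By~\eqref{eq:fock}, $\|Fe^{-\|x\|^2/2}\|_\H^2\le4^D+\sum_ja_j!/a_j^{a_j}\le4^D+1$. On $[-b,b]^d$ the sum over $j$ is bounded in absolute value by
\begin{equation}\label{eq:tail}
2\Big(\frac{b}{8\sqrt D}\Big)^{64D}\le\frac12\,D^{-D/2}\Big(\frac b{4D}\Big)^D .
\end{equation}
In particular $|F(z)|\ge\frac12D^{-D/2}b^D$. So the normalization $f$ of $Fe^{-\|x\|^2/2}$ satisfies $f(z)^2\ge(CD)^{-D}$.

For $0\le j<D$, the values of $W$ at $x_1=b(j\pm\frac14)/D$ have opposite signs and modulus at least $(b/(4D))^D$. By~\eqref{eq:tail}, $F$ has a zero between them for each fixed $(x_2,\dots,x_d)\in[-b,b]^{d-1}$. Choose one such zero for each $j$ on each line
\[
(x_2,\dots,x_d)=b\beta/m,\qquad\beta\in\N^{d-1},\ |\beta|\le m-D,
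\]
and let $X$ be the resulting set. It has $D\binom{m-D+d-1}{d-1}$ points, which lies in the required range. Multiplying the polynomials in~\eqref{eq:lag1} and~\eqref{eq:lag2} gives, for each point of $X$, a Lagrange polynomial of degree less than $m$ with $\|\cdot\|_1\le C^m$. It remains to bound $\gamma(X)$.

\smallskip\noindent{\bf Moments.}
Let $y\in\R^X$ with $\sum_x|y_x|=1$, and put $\phi_\alpha=\sum_{x\in X}y_xe^{-\|x\|^2/2}x^\alpha$. Then
\[
y^TG_Xy=\sum_\alpha\phi_\alpha^2/\alpha! .
\]
Since $\|y\|\le1$, it suffices to find one term of size at least $(CD)^{-m}$. The moments have three properties.\\
\indent(i) $|\phi_\alpha|\le e^{-|\alpha|}$, because $b\le1/e$.\\
\indent(ii) $|\phi_{\alpha^*}|\ge e^{-Cm}$ for some $|\alpha^*|<m$. To see this, expand the Lagrange polynomial of a point with $|y_x|\ge m^{-d}$.\\
\indent(iii) $\sum_\beta F_\beta\phi_{\kappa+\beta}=0$ for all $\kappa\in\N^d$, because $F$ vanishes on $X$.

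For $u\in[0,\infty)^d$ define the convex function
\[
\Phi(u)=\max_\alpha\big(\log|\phi_\alpha|-\alpha\cdot u\big).
\]
The maximum is finite and attained, by (i) and (ii). If $\alpha$ is a maximizer at $u$, then
\begin{equation}\label{eq:sub}
\Phi(u')\ge\Phi(u)+\alpha\cdot(u-u')\quad\text{for all }u'.
\end{equation}
Let $\mathbf{e}_i$ be the coordinate vectors and $\one=(1,\dots,1)$. Put
\[
t_j=\tfrac12\log(e^3a_j),\qquad u_j=t_j\one-\mathbf{e}_{i(j)},\qquad h_j=\Phi(t_j\one).
\]

\smallskip\noindent{\bf A dominant monomial.}
Give the monomial $x^\beta$ of $F$ the weight $|F_\beta|e^{\beta\cdot u_j}$. The $j$-th term of the series has weight $e^{a_j/2}$. A term with index $l>j$ has weight at most $e^{-a_l/2}$, because $\log64>4$, and these weights sum to at most $1$. The term with index $j-s$, $1\le s<j$, has weight at most
\[
\exp\Big(\frac{a_j(3+s\log64)}{2\cdot64^s}\Big)\le e^{a_j/16}.
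\]
The same estimate with $s=j$ shows that the monomials of $D^{-D/2}W$ have total weight at most $2^De^{a_j/16}\le e^{a_j/8}$. Since $je^{a_j/8}+1<e^{a_j/2}$, the $j$-th term outweighs all the others together.

We claim that every maximizer $\alpha$ at $u_j$ has $\alpha_{i(j)}<a_j$. Otherwise put $\beta_0=a_j\mathbf{e}_{i(j)}$ and use (iii) with $\kappa=\alpha-\beta_0$. Maximality gives $|\phi_{\kappa+\beta}|\le|\phi_\alpha|e^{(\beta-\beta_0)\cdot u_j}$, so
\[
|F_{\beta_0}\phi_\alpha|\le|\phi_\alpha|\,e^{-\beta_0\cdot u_j}\sum_{\beta\ne\beta_0}|F_\beta|e^{\beta\cdot u_j}<|F_{\beta_0}\phi_\alpha|,
\]
a contradiction. The claim and~\eqref{eq:sub} imply
\begin{equation}\label{eq:flat}
\Phi(u_j)\le h_j+a_j .
\end{equation}

\smallskip\noindent{\bf The degree of the maximizer decreases.}
Choose a maximizer $\alpha^{(j)}$ at $t_j\one$, and let $m_j=|\alpha^{(j)}|$. Put $\delta=\log8=t_{j+1}-t_j$. For $l<j$, two applications of~\eqref{eq:sub} give
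\begin{equation}\label{eq:slope}
(j-l)\delta\,m_j\le h_l-h_j\le(j-l)\delta\,m_l .
\end{equation}
In particular $m_j$ is non-increasing. Also $m_1\le Cm$. Indeed, if $m_1>|\alpha^*|$, then maximality forces $|\phi_{\alpha^{(1)}}|\ge|\phi_{\alpha^*}|$, and (i) and (ii) apply.

Let $j>d$. Some coordinate $i$ has $\alpha^{(j)}_i\ge m_j/d$, and some $l\in\{j-d,\dots,j-1\}$ has $i(l)=i$. By~\eqref{eq:sub}, \eqref{eq:flat} and~\eqref{eq:slope},
\[
h_j+(j-l)\delta\,m_j+\frac{m_j}d\ \le\ \Phi(u_l)\ \le\ h_j+(j-l)\delta\,m_l+a_l .
\]
Hence $m_j\le d^2\delta\,(m_{j-d}-m_j)+d\,a_j$. The differences telescope, so for every $J\ge1$,
\[
\sum_{j\le J}m_j\le(d+d^3\delta)\,m_1+2d\,a_J .
\]

Let $J\ge1$ be the least index with $a_J\ge m_1$. Then $a_J\le64\max\{D,m_1\}\le Cm$, so the last sum is at most $Cm$. By~\eqref{eq:slope} and (ii),
\[
h_J\ge h_1-\delta\sum_{j<J}m_j\ge-mt_1-Cm\ge-\frac m2\log D-Cm .
\]
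Finally, $\alpha=\alpha^{(J)}$ has $|\alpha|=m_J\le a_J$, so $\alpha!\le a_J^{m_J}\le e^{2t_Jm_J}$. Therefore
\[
\phi_\alpha^2/\alpha!\ \ge\ e^{2h_J}\ \ge\ (CD)^{-m},
\]
which proves (c). \qed

\end{document}
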